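# Almost everywhere expansions of all orders for the kernel regression estimate, with a sharp condition on the kernel envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand the mean and the variance of the Nadaraya–Watson estimate to every order, at almost every point of an arbitrary design distribution. Only $E|Y|<\infty$ is required for the mean and $EY^2<\infty$ for the variance, and $nh^d$ may diverge arbitrarily slowly. The kernel lies between two bounded, radially nonincreasing envelopes that are positive near the origin and obey an explicit tail condition. The condition holds if the envelopes have compact support or are proportional. It is also necessary for the expansion of the mean to hold, uniformly in the bandwidth, for all kernels between the envelopes and all distributions with $E|Y|<\infty$. For integrable envelopes it can be dropped when $nh^d/\log(1/h)\to\infty$.

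*Key words and phrases:* Kernel regression, distribution-free expansions, factorial series, singular design, maximal function.

## 1. Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in R^d\times R$. Write $\mu$ for the law of $X$ and $m(x)=E\{Y\mid X=x\}$. Given a kernel $K\ge0$ and a bandwidth $h$, the estimate of Nadaraya (1964) and Watson (1964) is

$$\hat m(x)=\frac1S\sum_{i=1}^nY_iW_i,\qquad W_i=K\Big(\frac{x-X_i}h\Big),\qquad S=\sum_{i=1}^nW_i,$$

with $0/0=0$. Put $W=K((x-X)/h)$, $p=EW$, $N=np$ and $m_h=E\{YW\}/p$.

Devroye (1981) and Greblicki *et al.* (1984) proved almost everywhere consistency of $\hat m$ for arbitrary $\mu$. In the same generality, Pawlak (1991) showed that if $h\to0$ and $nh^d\to\infty$, then at $\mu$-almost every $x$

$$E\hat m(x)=m_h-\frac{E\{(Y-m_h)W^2\}}{np^2}+O((nh^d)^{-2}),\tag{1.1}$$

$$\operatorname{var}\hat m(x)=\frac{E\{(Y-m_h)^2W^2\}}{np^2}+O((nh^d)^{-2}).\tag{1.2}$$

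He assumed moments of order $1+\epsilon$ and $2+\epsilon$, respectively, and a kernel lying between two positive multiples of the indicator of one ball. This excludes even the Epanechnikov and Gaussian kernels. He noted that his method can reach higher orders, but singled out the extension to other kernels as difficult (his Remark 1).

Later results on such ratios need assumptions of other kinds. Doukhan and Lang (2009), refining Collomb (1977), bound the moments of $\hat m$ using a design density and additional moments of $Y$. Schafgans and Zinde-Walsh (2026) prove asymptotic normality for singular designs. They take a Hölder regression, a moment of order $2+\epsilon$ and a compactly supported kernel, and they impose a doubling condition on $\mu$ unless the kernel is bounded below on its support. Deligiannidis *et al.* (2024) find the leading bias of a self-normalized average whose weights have a fixed law with a finite inverse moment.

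In this paper we obtain expansions of every order for arbitrary $\mu$, with closed-form coefficients and with no $\epsilon$ in the moments. The remainders are controlled by the local sample size $N$. The kernel is subject only to the envelope conditions (2.1) and (2.2) below. Among bounded kernels that are bounded away from zero near the origin, these admit every compactly supported kernel and every radially nonincreasing one. We also prove that (2.2) is the exact condition on the envelopes for our expansion of the mean. In particular, there is a kernel lying between a multiple of the uniform kernel and the Gaussian kernel for which (1.1) is false with an integrable $Y$.

Representing moments of a ratio by Laplace transforms is a classical device; see Cressie *et al.* (1981) and, recently, Zou *et al.* (2025) and Merhav (2026). For the uniform kernel, our second moment series reduces to the factorial series for binomial reciprocals of Stephan (1945) and Rempała (2004). The main work here is to control the remainders for arbitrary $\mu$, which rests on Lemma 2.2, and to prove the converse.

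## 2. Preliminaries

The norm is Euclidean or the maximum norm, $B(x,\rho)$ is an open ball, $\lambda$ is Lebesgue measure and $\omega=\lambda(B(0,1))$. Constants $c,C$ may depend on $x$, $d$, the envelopes and the underlying measures, but never on $n$, $h$ or $k$.

The kernel is Borel and satisfies

$$H_1(\|u\|)\le K(u)\le H_2(\|u\|),\tag{2.1}$$

where $H_1\le H_2$ are nonincreasing functions from $[0,\infty)$ to $[0,1]$ and $H_1(1)>0$. After rescaling, every bounded nonnegative kernel that is bounded away from zero near the origin has such envelopes. We call $H_2$ integrable if $\int H_2(\|u\|)du<\infty$. Define

$$J(r,R)=\int_{r<\|u\|<R}H_1(\|u\|)\,du,\qquad \Phi_R(s)=\int_{\|u\|<R}\min\Big\{1,\frac{H_2(\|u\|)}s\Big\}du,$$

with $t/0=\infty$ for $t>0$. The tail condition is that, for some $\kappa\ge1$,

$$\Phi_R(J(r,R))\le\exp(\kappa r^d)\qquad\text{for all }1\le r\le R<\infty.\tag{2.2}$$

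Informally, the left side measures the region that can influence the estimate when no observation lies within distance $rh$ of $x$. The probability of such a gap is exponentially small in $r^d$.

Call $H_1$ *regular* if $\rho^\alpha H_1(\rho)$ is eventually nonincreasing for some $\alpha>d$. This covers compact support and the usual exponential and integrable power tails.

LEMMA 2.1. *For regular $H_1$, condition (2.2) holds if and only if, for some $\kappa$,*

$$\Phi_\infty(J(r,\infty))\le\exp(\kappa r^d)\qquad\text{for all }r\ge1.\tag{2.3}$$

PROOF. Since $\Phi_R$ is nonincreasing in $s$, (2.2) implies (2.3). Conversely, regularity gives $J(2^ir,2^{i+1}r)\le2^{i(d-\alpha)}J(r,2r)$ for $r\ge r_0$, and hence $J(r,\infty)\le CJ(r,2r)$. Thus $\Phi_R(J(r,R))\le C\Phi_\infty(J(r,\infty))$ when $r\ge r_0$ and $R\ge2r$. For $R<2\max(r,r_0)$ use $\Phi_R\le\omega R^d$. The remaining case follows because $\Phi_R(J(r,R))$ is nondecreasing in $r$. ∎

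We use three standard facts; see Wheeden and Zygmund (1977, Chapter 10) and Mattila (1995, Chapter 2).

* *Besicovitch's theorem.* If each point of a bounded set is the centre of a given closed Euclidean ball, and the radii are bounded, then countably many of these balls cover the set with overlap at most $C_d$.
* *The maximal inequality.* For a finite measure $\nu$, $\lambda\{y:\sup_tt^{-d}\nu(B(y,t))>b\}\le C_d\nu(R^d)/b$.
* *Differentiation.* For a locally finite measure $\nu$, the ratio $\nu(B(x,\rho))/\mu(B(x,\rho))$ has a finite limit as $\rho\to0$ at $\mu$-almost every $x$. The limit vanishes almost everywhere for the part of $\mu$ singular to $\nu$.

Set

$$D(h)=h^{-d}\mu(B(x,h)),\qquad \ell=\ell(h)=\log^2(e+D(h)).$$

By differentiation, at $\mu$-almost every $x$,

$$\delta:=\inf_{0<h\le1}D(h)>0,\qquad p\ge H_1(1)h^dD(h)\ge H_1(1)\delta h^d\quad(0<h\le1).\tag{2.4}$$

Moreover, $D(h)\to\infty$ as $h\to0$ almost everywhere for the $\lambda$-singular part of $\mu$.

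The next lemma replaces a doubling assumption at the price of a logarithmic factor.

LEMMA 2.2. *Let $\nu$ be a finite measure and $\nu^*(\rho)=\sup_{t\ge\rho}t^{-d}\nu(B(x,t))$. At $\mu$-almost every $x$,*

$$\rho^d\nu^*(\rho)\le C\ell(h)\,\mu(B(x,\rho))\qquad\text{for all }0<h\le1,\ \rho\ge h.\tag{2.5}$$

PROOF. Let $\Gamma(a,b)$ be the set of $x$ at which $D(h_x)\le a$ and $\nu^*(h_x)>b$ for some $h_x\le1$. For such an $x$, let $B_x$ be the closed Euclidean ball with centre $x$ and radius $h_x/2$. Then $\mu(B_x)\le C_da\lambda(B_x)$.

Choose $t\ge h_x$ with $\nu(B(x,t))>bt^d$. Every $y\in B_x$ has $B(y,2t)\supset B(x,t)$, so

$$B_x\subset\Omega:=\{y:\sup_tt^{-d}\nu(B(y,t))>2^{-d}b\}.$$

Apply Besicovitch's theorem to the bounded subsets of $\Gamma(a,b)$. Together with the maximal inequality, it bounds the outer $\mu$-measure of $\Gamma(a,b)$ by $C_da\lambda(\Omega)\le C_d'\nu(R^d)a/b$.

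Consequently $\bigcup_{j\ge1}\Gamma(2^j,bj^22^j)$ has outer measure $O(1/b)$, and almost every $x$ lies outside this union for some integer $b$. Given $h\le1$, take the least $j\ge1$ with $D(h)\le2^j$. Using $D(h)\ge\delta$, we get

$$\nu^*(h)\le bj^22^j\le CD(h)\ell(h).\tag{2.6}$$

Now let $h\le\rho\le1$. If $\nu^*(\rho)\le D(\rho)$, then (2.5) is clear. Otherwise $D(\rho)\le\nu^*(h)\le CD(h)\ell(h)$, so $\ell(\rho)\le C\ell(h)$, and (2.6) at radius $\rho$ gives (2.5). For $\rho>1$, the left side of (2.5) is at most $\nu(R^d)$, while $\mu(B(x,\rho))\ge\delta$. ∎

For $0<t<1$ let $\rho_i(t)=\sup\{\rho:H_i(\rho)>t\}\in[0,\infty]$, with $\sup\emptyset=0$. A ball of infinite radius means $R^d$.

LEMMA 2.3. *Let $\nu$ be a finite measure and*

$$\Lambda(s)=\int\min\{1,H_2(\|x-y\|/h)/s\}\,\nu(dy).$$

*At $\mu$-almost every $x$, the following hold for all $0<h\le1$.*

(a) *$\Lambda(s)\le C\ell p\,(1+\Phi_{1/h}(s))$ for all $s\ge0$.*

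(b) *If (2.2) holds or $H_2$ is integrable, then $\Lambda(1)\le C\ell p$.*

PROOF. Define

$$g(\sigma)=\sup_{t\ge1}\nu(B(x,th))\min\{1,\sigma/t^d\},\qquad 0\le\sigma\le\infty.$$

This function is bounded, nondecreasing and linear on $[0,1]$, and $g(\sigma)/\sigma$ is nonincreasing. For finite $\rho\ge1$ we have $g(\rho^d)=(\rho h)^d\nu^*(\rho h)$. Hence, by Lemma 2.2, for every $\rho\in[0,\infty]$,

$$\nu(\bar B(x,\rho h))\le g(1)+g(\rho^d),\qquad g(\rho^d)\le C\ell\,[\mu(B(x,h))+\mu(B(x,\rho h))].\tag{2.7}$$

In particular $g(1)\le C\ell p$.

(a) We have $g(\rho^d)\le g(1)\rho^d$, and (2.4) gives $\nu(R^d)\le Cph^{-d}$. Therefore

$$\nu(\bar B(x,\rho h))\le C\ell p\,(1+\min\{\rho,1/h\}^d).$$

Integrate this over the level sets of $\min\{1,H_2/s\}$.

(b) First,

$$\int_{\|u\|<R}H_2(\|u\|)du\le C\int_{\|u\|<R}H_1(\|u\|)du\qquad(R>0).\tag{2.8}$$

For $R\le1$, or for integrable $H_2$, this follows from $H_1(1)>0$. Otherwise use $H_2\le(1+s)\min\{1,H_2/s\}$ with $s=J(1,R)$, and (2.2) with $r=1$.

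Inequality (2.8) says that $\int_0^1\min\{\rho_2^d,b\}dt\le C\int_0^1\min\{\rho_1^d,b\}dt$ for all $b>0$. As is customary in interpolation theory, pass to the concave function $\tilde g(\sigma)=\inf_{b>0}g(b)(1+\sigma/b)$, which satisfies $g\le\tilde g\le2g$. It is bounded and $\tilde g(0+)=0$, so it is a positive mixture of the functions $\min\{\sigma,b\}$. With (2.7), this yields

$$\Lambda(1)\le g(1)+\int_0^1g(\rho_2^d)dt\le g(1)+C\int_0^1g(\rho_1^d)dt\le C\ell p.$$

The last step uses $\int_0^1\mu(B(x,\rho_1(t)h))dt\le p$. ∎

We turn to the coefficients. For $p>0$ put

$$L(t)=Ee^{-tW},\qquad\psi(t)=\frac{1-L(t)}p,\qquad Q_t\xi=\frac{E\{\xi We^{-tW}\}}{E\{We^{-tW}\}},$$

$$M(t)=Q_tY,\qquad F(t)=(M(t)-m_h)^2+t\,Q_t\{(Y-M(t))^2W\}.$$

With the operator $\mathcal D=\psi'(t)^{-1}d/dt$, define

$$\beta_j=(\mathcal D^jM)(0),\qquad\gamma_j=(\mathcal D^jF)(0),\qquad N_j=p^j(n+1)\cdots(n+j).$$

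Thus $\beta_0=m_h$, $\gamma_0=0$ and $N_0=1$. The coefficients are polynomials in the local moments $Q_0\{Y^iW^l\}$, with $i\le1$ for $\beta_j$ and $i\le2$ for $\gamma_j$. Finally, let

$$A_q=Q_0|Y|^q,\qquad\Theta_q=E\Big\{e^{-S/16}\sum_{i=1}^n|Y_i|^qW_i/S\Big\}.$$

Since $1-e^{-tW}\ge tW/2$ for $0\le t\le1$,

$$Ee^{-tS}=L(t)^n\le e^{-Nt/2}\qquad(0\le t\le1).\tag{2.9}$$

LEMMA 2.4. *Let $p>0$, $n\ge1$ and $k\ge0$. If $E|Y|<\infty$, then $|\beta_j|\le3A_14^jj!$ and*

$$\Big|E\hat m-\sum_{j<k}\frac{\beta_j}{N_j}\Big|\le6A_1k!\Big(\frac8N\Big)^k+\Theta_1.$$

*If $EY^2<\infty$, then $|\gamma_j|\le32A_24^jj!$ and, with an absolute constant $C_0$,*

$$\Big|E(\hat m-m_h)^2-\sum_{j<k}\frac{\gamma_j}{N_j}\Big|\le64A_2k!\Big(\frac8N\Big)^k+4\Theta_2+C_0A_2e^{-N/32}.$$

PROOF. We have $\psi'(t)=Q_0e^{-tW}$. So, for complex $|t|\le1/3$,

$$|\psi'(t)-1|\le e^{1/3}-1<\tfrac12,\qquad|\psi(t)-t|\le e^{1/3}-\tfrac43<\tfrac1{12}.$$

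On this disc $|Q_t\xi|\le3Q_0|\xi|$, whence $|M|\le3A_1$, $|M-m_h|^2\le16A_2$ and $|F|\le32A_2$. By Rouché's theorem, $\psi$ has an analytic inverse mapping $|u|\le1/4$ into $|t|<1/3$. Let $\tau=\psi^{-1}(1/8)\in[1/8,1/3]$.

Let $f$ be $M$ or $F$, let $b$ be the corresponding bound, and put $G=f\circ\psi^{-1}$. Then $G^{(j)}(0)=(\mathcal D^jf)(0)$, and Cauchy's inequalities give $|G^{(j)}(0)|\le b4^jj!$. Let $P_k$ consist of the first $k$ terms of the Taylor series of $G$. Summing geometric series separately for $u\le1/8$ and $u>1/8$, we find

$$|G(u)I_{\{u\le1/8\}}-P_k(u)|\le2b(8u)^k\qquad(u\ge0).$$

The beta density $N(1-pu)^{n-1}$ on $[0,1/p]$ has $j$th moment $j!/N_j\le j!/N^j$. Integrating against it and substituting $u=\psi(t)$ gives

$$\Big|N\int_0^\tau f\psi'L^{n-1}dt-\sum_{j<k}\frac{(\mathcal D^jf)(0)}{N_j}\Big|\le2b\,k!\Big(\frac8N\Big)^k.\tag{2.10}$$

Now $\hat m(1-e^{-\tau S})=\int_0^\tau\sum_iY_iW_ie^{-tS}dt$, also when $S=0$. Therefore

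$$E\hat m=N\int_0^\tau M\psi'L^{n-1}dt+E\{\hat me^{-\tau S}\}.$$

The last term is at most $\Theta_1$ in absolute value, which proves the first assertion.

For the second, put $Z=Y-m_h$, $\Delta=M-m_h$ and $T=\sum_i(Y_i-m_h)W_i$. Then

$$(\hat m-m_h)^2\,[1-(1+\tau S)e^{-\tau S}]=\int_0^\tau tT^2e^{-tS}dt.$$

Separating the diagonal and off-diagonal terms of $T^2$, we obtain

$$E\{T^2e^{-tS}\}=N\psi'Q_t\{Z^2W\}L^{n-1}-N\psi'\Delta^2(L^{n-1})'.$$

The relations $\psi''=-\psi'Q_tW$ and $\Delta'=\Delta Q_tW-Q_t\{ZW\}$ give

$$t\psi'Q_t\{Z^2W\}+(t\psi'\Delta^2)'=\psi'F.$$

Integration by parts now shows that

$$\begin{aligned}E(\hat m-m_h)^2={}&N\int_0^\tau F\psi'L^{n-1}dt-N\tau\psi'(\tau)\Delta(\tau)^2L(\tau)^{n-1}\\&+E\{(\hat m-m_h)^2(1+\tau S)e^{-\tau S}\}.\end{aligned}$$

By (2.9) and $L(\tau)\ge e^{-\tau}$, the boundary term is bounded by an absolute multiple of $A_2Ne^{-N/16}$. In the last term use $(1+\tau S)e^{-\tau S}\le2e^{-S/16}$, $m_h^2\le A_2$ and $\hat m^2\le\sum_iY_i^2W_i/S$. This bounds it by $4\Theta_2+4A_2e^{-N/32}$. Combine these estimates with (2.10). ∎

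## 3. Main results

THEOREM 3.1. *Assume (2.1) and (2.2), and let $\mu$ be arbitrary. At $\mu$-almost every $x$ there are finite $a(x)$ and $C(x)$ such that the following hold for all $0<h\le1$, all $n$ with $nh^d\ge a(x)$, and all $k\ge0$.*

(a) *If $E|Y|<\infty$, then*

$$\Big|E\hat m(x)-\sum_{j<k}\frac{\beta_j}{N_j}\Big|\le C(x)\,\ell\,k!\Big(\frac{64}N\Big)^k.\tag{3.1}$$

(b) *If $EY^2<\infty$, then*

$$\Big|E(\hat m(x)-m_h)^2-\sum_{j<k}\frac{\gamma_j}{N_j}\Big|\le C(x)\,\ell\,k!\Big(\frac{64}N\Big)^k.\tag{3.2}$$

*For each fixed $k\ge1$, uniformly over the same $n$ and $h$,*

$$\operatorname{var}\hat m(x)=\sum_{j=1}^{k-1}\frac{\gamma_j}{N_j}-\Big(\sum_{j=1}^{k-1}\frac{\beta_j}{N_j}\Big)^2+O(\ell N^{-k}).\tag{3.3}$$

(c) *If $H_2\le cH_1$ for some constant $c$, then $\ell$ may be replaced by 1 in* (a) *and* (b).

THEOREM 3.2. *Assume (2.1) with $H_2$ integrable. Without (2.2), parts* (a) *and* (b) *of Theorem 3.1 remain true in the range $nh^d\ge a(x)\log(e/h)$.*

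THEOREM 3.3. *Suppose that $H_1,H_2$ violate (2.2), and let $X$ be uniform on $U=B(0,1/2)$. There are a radial kernel satisfying (2.1) and a response $Y=m(X)\ge0$ with $EY<\infty$ that have the following properties.*

(a) *For every $x\in U$, $E\hat m(x)\to\infty$ along a sequence of pairs $(n,h)$, depending on $x$, with $h\to0$ and $nh^d\to\infty$. Thus (3.1) fails for $k=0$.*

(b) *If $H_1$ is regular, there is a single sequence $h(n)\to0$ with $nh^d(n)\to\infty$ such that $\limsup_nE\hat m(x)=\infty$ for every $x\in U$.*

(c) *If $H_2$ is integrable, then at almost every $x\in U$ each $\beta_j$ is bounded for $h\le1$. Hence (1.1) fails, and so does (3.1) for every $k$.*

Section 4 contains the proofs. Together, Theorems 3.1 and 3.3 show that Theorem 3.1(a) holds for all kernels between $H_1$ and $H_2$ and all distributions with $E|Y|<\infty$ **if and only if** (2.2) holds.

*Remark 1.* Condition (2.2) is easy to test.

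(i) If $H_2\le cH_1$, its left side is at most $\omega r^d+c$. This covers the radially nonincreasing kernels, integrable or not, and Pawlak's class.

(ii) If $H_2$ has compact support, the left side is bounded. No symmetry, monotonicity or continuity of $K$ is needed.

(iii) If $H_1$ has compact support, then $J(r,R)=0$ for large $r$, so (2.2) forces $H_2$ to have compact support. Hence all parts of Theorem 3.3 apply to $H_1=e^{-1}I_{[0,1]}$ and $H_2(\rho)=e^{-\rho^2}$.

(iv) Let $H_1(\rho)=ce^{-\rho^b}$ and $H_2(\rho)=\min\{1,\rho^{-\alpha}\}$, with $b>0$, $\alpha>d$ and $c$ small. Then $\Phi_\infty(s)\asymp s^{-d/\alpha}$ as $s\to0$, and $\log J(r,\infty)\sim-r^b$. By Lemma 2.1, (2.2) holds exactly when $b\le d$.

To display the first terms, write $\bar w=Q_0W$, $\zeta_j=Q_0\{(Y-m_h)W^j\}$ and $v_j=Q_0\{(Y-m_h)^2W^j\}$.

COROLLARY 3.1. *Assume (2.1) and $h\to0$. Suppose either that (2.2) holds and $nh^d\to\infty$, or that $H_2$ is integrable and $nh^d/\log(1/h)\to\infty$. Under $E|Y|<\infty$ and $EY^2<\infty$, respectively, at $\mu$-almost every $x$*

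$$E\hat m(x)=m_h-\frac{\zeta_1}N+\frac{\zeta_2-(3\bar w-p)\zeta_1}{N^2}+O((nh^d)^{-3}),$$

$$\operatorname{var}\hat m(x)=\frac{v_1}N+\frac{5\zeta_1^2-2v_2+(3\bar w-p)v_1}{N^2}+O((nh^d)^{-3}),$$

*and (1.1) and (1.2) hold. For every fixed $k\ge1$, the remainders in (3.1)–(3.3) are $O((nh^d)^{-k})$. They are $o((nh^d)^{-k})$ almost everywhere for the singular part of $\mu$. With $k=\lfloor N/64\rfloor$, the remainders in (3.1) and (3.2) are $O(e^{-N/65})$.*

*Remark 2.* Our converse concerns the mean. We do not claim that (2.2) is necessary for the variance expansion alone, or that the factor $\ell$ is optimal. The expansions are centred at $m_h$, and they neither require nor assert that $m_h\to m(x)$.

## 4. Proofs

PROOF OF THEOREM 3.1. Let $q\in\{1,2\}$ with $E|Y|^q<\infty$. Apply Lemma 2.3 to $\nu(dy)=E\{|Y|^q\mid X=y\}\mu(dy)$, and fix $x$ outside the exceptional sets. We shall prove

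$$A_q\le C\ell,\qquad\Theta_q\le C\ell e^{-N/64}.\tag{4.1}$$

The first bound is Lemma 2.3(b), since $pA_q\le\Lambda(1)$. For the second, put $S'=S-W_1$. Exchangeability and independence give

$$\Theta_q\le nE\{e^{-S'/16}\Lambda(S')\}.\tag{4.2}$$

We need a lower bound on $S'$. Let $R=1/h$, and let $\chi(\rho)$ count the points $X_2,\dots,X_n$ in $B(x,\rho h)$. Let $\hat r$ be the smallest $r\in[1,R]$ such that $\chi(\rho)\ge\omega\rho^d$ for all $\rho\in(r,R]$. Integrating over the level sets of $H_1$, we obtain

$$S'\ge\int_0^1\chi(\min\{\rho_1(t),R\})\,dt\ge\omega\int_0^1(\min\{\rho_1(t),R\}^d-\hat r^d)_+\,dt=J(\hat r,R).$$

Lemma 2.3(a) and (2.2) therefore imply

$$\Lambda(S')\le C\ell p\exp(\kappa\hat r^d).\tag{4.3}$$

If $\hat r>r\ge1$, then $\chi(r_i)<\omega2^dr_i^d$ for some $r_i=2^ir<R$, $i\ge0$. Take $a(x)\ge2$, so that $n\ge2$. By (2.4), the binomial variable $\chi(r_i)$ has mean at least $\delta a(x)r_i^d/2$. Any binomial variable $\chi$ satisfies

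$$P(\chi<b)\le e^bEe^{-\chi}\le\exp(b-E\chi/2).$$

If $\delta a(x)/4\ge\omega2^d+4\kappa$, it follows that

$$P(\hat r>r)\le\sum_{i\ge0}\exp(-4\kappa2^{id}r^d)\le2\exp(-4\kappa r^d).$$

Hence $E\exp(2\kappa\hat r^d)\le C$. Insert (4.3) in (4.2), and use the Cauchy–Schwarz inequality, $S'\ge S-1$ and (2.9):

$$\Theta_q\le C\ell N\,(Ee^{-S'/8})^{1/2}\le C\ell Ne^{-N/32}\le C\ell e^{-N/64}.$$

This proves (4.1). Since $e^{-N/64}\le k!(64/N)^k$ for every $k\ge0$, Lemma 2.4 gives (3.1) and (3.2).

For (3.3), enlarge $a(x)$ so that $N\ge1$. When $EY^2<\infty$, we have $A_1\le A_2^{1/2}$ and $\Theta_1\le(\Theta_2Ee^{-S/16})^{1/2}$. Thus (3.1) holds with $\ell^{1/2}$ in place of $\ell$. Both $E\hat m-m_h$ and $\sum_{1\le j<k}\beta_j/N_j$ are then $O(\ell^{1/2}N^{-1})$, and they differ by $O(\ell^{1/2}N^{-k})$. Their squares differ by $O(\ell N^{-k-1})$. Subtracting $(E\hat m-m_h)^2$ from the second moment in (3.2) gives (3.3).

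For (c), differentiation shows that $\sup_{\rho>0}\nu(B(x,\rho))/\mu(B(x,\rho))$ is finite almost everywhere. The same bound holds for closed balls and for $R^d$, by passage to the limit. Integration over level sets and $H_2\le cH_1$ yield

$$\Lambda(s)\le CE\min\{1,W/s\}\le CE\{W/(W+s)\}.$$

So $A_q\le C$. By (4.2) and exchangeability,

$$\Theta_q\le CE\{e^{-S/16}nW_1/S\}\le CEe^{-S/16}\le Ce^{-N/32}.$$

Thus (4.1) holds with $\ell$ replaced by 1, and the rest of the argument is unchanged. ∎

PROOF OF THEOREM 3.2. Lemma 2.3(b) still gives $A_q\le C\ell$. From (4.2), $\Lambda\le E|Y|^q$ and (2.4),

$$\Theta_q\le Cne^{-N/32}\le CNh^{-d}e^{-N/32}.$$

If $a(x)$ is large enough, (2.4) also gives $N\ge128d\log(1/h)$, that is, $h^{-d}\le e^{N/128}$. So (4.1) holds again, and we conclude as before. ∎

PROOF OF THEOREM 3.3. The construction is a condensation of singularities. The regression will have narrow spikes, and the kernel will equal its upper envelope on thin shells that can be dilated to pass through many spikes at once. Constants do not depend on the stage $j$.

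Since (2.2) fails, for each $j\ge1$ there are $1\le r_j\le R_j<\infty$, $s_j\ge0$ and $0<b_j\le1/R_j$ with

$$\Phi_{R_j}(s_j)>\exp(j^2r_j^d),\qquad J(r_j,1/b_j)\le s_j.\tag{4.4}$$

Indeed, we may take $s_j=J(r_j,R_j)$ and $b_j=1/R_j$. As $\Phi_{R_j}\le\omega R_j^d$, we have $r_j/R_j\to0$ and $b_j\to0$. Steps 1–3 apply to any numbers satisfying (4.4).

*Step 1: the kernel and the regression.* Choose an open dense set $O\subset(0,\infty)$ with $\lambda\{u:\|u\|\in O\}\le1$. Let $K(u)=H_2(\|u\|)$ if $\|u\|\in O$, and $K(u)=H_1(\|u\|)$ otherwise.

There is an $\eta_j\in(0,1/2)$, depending only on $R_j$, $d$ and $O$, with the following property. Given at most $(2R_j+1)^d$ numbers $t_i\in[1,R_j]$, some interval $I\subset[1,2]$ of length $\eta_j$ satisfies

$$t/\theta\in O\quad\text{whenever }\theta\in I\text{ and }\min_i|t-t_i|\le\eta_j.\tag{4.5}$$

To see this, note that for a fixed tuple the finitely many open dense sets $\{\theta:t_i/\theta\in O\}$ have a common point in $(1,2)$. Since $O$ is open, one positive $\eta$ works for all nearby tuples. The set of tuples is compact, so one $\eta_j$ works for all of them.

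On $U$ define

$$m(y)=\sum_{j\ge1}\frac1{j^2\omega\eta_j^d}\sum_{z\in\mathbb Z^d}I_{\{\|y/b_j-z\|<\eta_j\}}.$$

A spike of stage $j$ has integral $j^{-2}b_j^d$, and at most $Cb_j^{-d}$ such spikes meet $U$. Hence $Em(X)<\infty$.

*Step 2: a lower bound for the mean.* Let $x\in U$, $b_j\le h\le2b_j$ and $j\le nh^d\le2j$, with $j$ large. Let $\mathcal E$ be the event that $\|x-X_i\|/h\notin[0,r_j]\cup O$ for all $i\ge2$. A single observation violates this requirement with probability at most $Ch^dr_j^d\le1/2$. Therefore $P(\mathcal E)\ge\exp(-Cjr_j^d)$. Since $\|x-X_i\|/h<1/b_j$,

$$E\{S'\mid\mathcal E\}\le Cnh^dJ(r_j,1/b_j)\le Cjs_j.$$

By Markov's inequality, $S'\le2Cjs_j$ with probability at least $P(\mathcal E)/2$; this also holds if $s_j=0$. On that event,

$$\frac{W_1}{W_1+S'}\ge\frac{\min\{1,W_1/s_j\}}{1+2Cj}.$$

Now use $E\hat m=nE\{m(X_1)W_1/(W_1+S')\}$, the independence of $X_1$ and $S'$, and $n\ge jh^{-d}$. We obtain

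$$E\hat m(x)\ge c\,e^{-Cjr_j^d}\,h^{-d}\int_Um(y)\min\{1,K((x-y)/h)/s_j\}\,dy.\tag{4.6}$$

*Step 3: the choice of $h$.* Fix $\varepsilon\in(0,1/2)$ with $B(x,2\varepsilon)\subset U$. Put $t_z=\|x/b_j-z\|$ and $\mathcal Z=\{z\in\mathbb Z^d:1\le t_z\le\varepsilon R_j\}$. Let $I_j(x)$ be the interval given by (4.5) for the numbers $t_z$, $z\in\mathcal Z$, and suppose that $h/b_j\in I_j(x)$.

If $y$ lies in the spike of stage $j$ indexed by $z\in\mathcal Z$, then $y\in U$, $\|x-y\|/h\in O$ and $\|x-y\|/h\le2t_z$. With $\phi=\min\{1,H_2/s_j\}$, inequality (4.6) gives

$$E\hat m(x)\ge c\,j^{-2}e^{-Cjr_j^d}\sum_{z\in\mathcal Z}\phi(2t_z).$$

If $d+1\le\|u\|<\varepsilon R_j/2$, round $x/b_j-u$ coordinatewise to a lattice point $z$. Then $1\le t_z\le2\|u\|$, so $z\in\mathcal Z$ and $\phi(2t_z)\ge\phi(2\|u\|/\varepsilon)$. Each $z$ arises from a set of $u$ of measure at most 1. Thus

$$\sum_{z\in\mathcal Z}\phi(2t_z)\ge(\varepsilon/2)^d\Phi_{R_j}(s_j)-\omega(d+1)^d.$$

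By (4.4), for large $j$,

$$E\hat m(x)\ge c\,j^{-2}\exp\{(j^2-Cj)r_j^d\}\tag{4.7}$$

whenever $h/b_j\in I_j(x)$ and $j\le nh^d\le2j$. Such pairs exist, and the right side tends to infinity. Since $\ell$ is bounded for the uniform design, (a) follows.

*Step 4: a single bandwidth sequence.* Let $H_1$ be regular. By Lemma 2.1, (2.3) fails. We can therefore take $s_j=J(r_j,\infty)$ and, by monotone convergence, a finite $R_j$ satisfying the first inequality in (4.4). The second inequality then holds for *every* $b_j\le1/R_j$.

Choose integers $n_j$ so large that $n_{j+1}>2^dn_j$, $n_j>2/\eta_j$ and $b_j:=\frac12(j/n_j)^{1/d}\le1/R_j$. Set

$$h(n)=(j/n)^{1/d}\qquad(n_j\le n<n_{j+1}).$$

Then $h(n)\to0$ and $nh^d(n)\to\infty$. As $n$ runs from $n_j$ to $2^dn_j$, the ratio $h(n)/b_j$ decreases from 2 to 1 in steps of at most $2/n_j<\eta_j$. It therefore visits $I_j(x)$ for every $x$, and (4.7) proves (b).

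Finally, if $H_2$ is integrable, Lemma 2.3(b) shows that $A_1$ is bounded in $h$ almost everywhere. Lemma 2.4 then bounds every $\beta_j$. The explicit terms in (1.1) and (3.1) stay bounded while $E\hat m(x)$ does not, which proves (c). ∎

PROOF OF COROLLARY 3.1. By (2.4),

$$\ell N^{-k}\le H_1(1)^{-k}(nh^d)^{-k}\,\frac{\log^2(e+D(h))}{D(h)^k}.$$

For $k\ge1$ the last fraction is bounded, since $D(h)\ge\delta$, and it tends to zero where $D(h)\to\infty$. For $k=\lfloor N/64\rfloor$, Stirling's formula gives $k!(64/N)^k=O(\sqrt N e^{-N/64})$, while $\ell=O(N)$. This proves the statements about the remainders.

Since $\psi''(0)=-\bar w$, we have $(\mathcal D^2f)(0)=f''(0)+\bar wf'(0)$. Direct expansion gives

$$M(t)=m_h-\zeta_1t+(\tfrac12\zeta_2-\bar w\zeta_1)t^2+\cdots,\qquad F(t)=v_1t+(3\zeta_1^2-v_2+\bar wv_1)t^2+\cdots.$$

Hence

$$\beta_1=-\zeta_1,\qquad\beta_2=\zeta_2-3\bar w\zeta_1,\qquad\gamma_1=v_1,\qquad\gamma_2=6\zeta_1^2-2v_2+3\bar wv_1.$$

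Take $k=3$ in (3.1) and (3.3), and use $N_1^{-1}=N^{-1}-pN^{-2}+O(N^{-3})$ and $N_2^{-1}=N^{-2}+O(N^{-3})$. By (4.1), the coefficients multiplying these errors are $O(\ell)$, so the two displayed expansions follow. The same argument with $k=2$ gives (1.1) and (1.2). ∎
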